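\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Minimax ROC Curve for Hyperspectral Anomalies of Unknown Shape, Attained by Convex Automatic Grouping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning the spatial grouping of anomalies improves hyperspectral anomaly detection in experiments, but the size of the possible improvement has been unknown. This paper determines it, including the constant. An image with $b$ bands consists of an unknown incoherent low-rank background, unit Gaussian noise, and $s$ anomalous pixels with arbitrary spectra of energy at least $\rho$. The anomalous set may have any shape whose indicator has at most $\alpha_1$ vertical and $\alpha_2$ horizontal changes. In an asymptotic regime of many faint, rare targets, the best worst-case detection probability at false-alarm rate $q$ is
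\[
\Big(1-\frac{\sqrt{\alpha_1\alpha_2\,b\log(1/q)}}{\rho s}\Big)_++o(1).
\]
A polynomial-time detector based on a convex latent grouping map attains this value for all $\rho$ at once, with no spectral gap in the background. We also analyze the $\ell_0$-constrained grouping map of Yu, Dai and Zhang. For targets of width $w$, it lowers the detectable energy by about $\sqrt w$, whereas the convex map lowers it by $w$. Between the two thresholds, the area under its ROC curve tends to $1/2$, while the convex map finds almost every anomalous pixel.
\end{abstract}

\begin{IEEEkeywords}
Hyperspectral anomaly detection, automatic anomaly grouping, minimax ROC curve, total variation, low-rank background.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{H}{yperspectral} anomaly detection (HAD) looks for pixels whose spectra do not fit the background of a hyperspectral image (HSI). Neither the background nor the target spectra are given, and detectors are compared by their receiver operating characteristic (ROC) curves. A target usually covers several adjacent pixels, so pooling can reveal it even when each pixel is too faint. The difficulty is that the detector does not know which pixels to pool.

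The Reed--Xiaoli (RX) detector \cite{RY90} and decompositions with an $\ell_{2,1}$ penalty \cite{XCS12} score each pixel separately. Recent models add a spatial prior on the anomalies \cite{SLC26}. The GSAA model of Yu, Dai and Zhang \cite{YDZ26} learns the groups through automatic anomaly grouping (AAG), in which a latent map $\varTheta$ may change at most $\alpha_1$ times vertically and $\alpha_2$ times horizontally. The latent map comes from Kuroda and Kitahara \cite{KK22}, who bounded its total variation instead; see \cite{FKY26} for nonconvex variants. In the experiments of \cite{YDZ26}, $\varTheta$ is a better detection score than the residual norm. No detection guarantee is given there.

Statistical theory has mostly treated scalar fields with a known baseline. Sharp thresholds are known for testing for one object from a parametric or regular family \cite{ADH05,ACD11}, and for identifying intervals \cite{JCL10}. For sets of bounded cut size, testing guarantees with logarithmic factors are given in \cite{SKS13}. Rates are known for estimating sets with regular boundaries \cite{KT93}, for localizing anomalous regions \cite{WZ25,BKM26}, and for denoising with total variation \cite{HR16} or $\ell_0$ \cite{FG18} penalties. To our knowledge, no result gives the optimal ROC curve when the number and shapes of the targets are limited only by their total boundary length.

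Two questions therefore remain. How much can any detector gain from the prior behind AAG, when the background and target spectra are unknown? Does a latent grouping map achieve that gain? We answer both.
\begin{itemize}
\item We determine the minimax ROC curve under this prior, with its exact constant (Theorem \ref{Thm:main}). The converse holds for all detectors, including those that know the background.
\item We attain the curve in polynomial time with a convex grouping map. The anomalies may have arbitrarily large energies, and the background may be arbitrarily ill-conditioned. At pixel resolution, one map adapts to all shapes and to a wide range of contrasts, whose exponent we determine (Theorem \ref{Thm:adapt}).
\item We find the detection threshold of the $\ell_0$ map of \cite{YDZ26} up to constants (Theorem \ref{Thm:l0}). It misses the optimum by at least the square root of the target width, because it spends almost its whole budget on isolated noise pixels.
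\end{itemize}

Section \ref{Sec:PK} collects notation and tools. Section \ref{Sec:model} defines the problem and the detector, Section \ref{Sec:perf} states the results, and Section \ref{Sec:con} concludes. The proofs of the theorems are in the appendices.

\section{Preliminaries}\label{Sec:PK}
Let $[n]=\{1,\dots,n\}$, $V=[n]^2$ and $N=n^2$. An HSI $\mH\in\R^{n\times n\times b}$ has spectrum $\bm h_v\in\R^b$ at pixel $v\in V$. The Euclidean norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $\xi(D)=\sum_{v\in D}\xi_v$. Limits are taken as $N\to\infty$, and all parameters may depend on $N$ unless they are called fixed.

Maps are extended by zero to $\mathbb Z^2$, and $\nabla_1,\nabla_2$ are the vertical and horizontal forward differences. For a finite set $A$, put $J_u(A)=\|\nabla_u1_A\|_0$. For a weight $\omega>0$, define
\[
\TV(\varTheta)=\omega\|\nabla_1\varTheta\|_1+\omega^{-1}\|\nabla_2\varTheta\|_1,\qquad \Per(A)=\TV(1_A).
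\]
We assume that $C_0=2(\omega+\omega^{-1})$, the perimeter of one pixel, stays bounded. A set $A$ meets at most $J_1(A)/2$ columns and $J_2(A)/2$ rows, so
\begin{equation}\label{iso}
|A|\le J_1(A)J_2(A)/4\le \Per(A)^2/16 .
\end{equation}

\begin{theorem}\textbf{(greedy lattice animal \cite{DW23})}\label{Thm:DW}
Let $\zeta_v$, $v\in\mathbb Z^2$, be independent standard Gaussians and let $M\ge3$. The expected maximum of $\zeta(D)/(J_1(D)+J_2(D))$ over simply connected sets $D\subset[-M,M]^2$ containing the origin lies between two positive absolute multiples of $(\log M)^{3/4}$.
\end{theorem}

The exponent $3/4$ goes back to Leighton and Shor \cite{LS89}. We also use the following standard facts.
\begin{itemize}
\item[(F1)] If a random vector has density proportional to $e^{-\psi}$ on a convex set, with $\nabla^2\psi\succeq cI$, then every $1$-Lipschitz function of it exceeds its mean by $u$ with probability at most $e^{-cu^2/2}$ \cite{Led01}.
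\item[(F2)] Let $\xi$ have independent centered coordinates with sub-Gaussian norms at most $c$, and let $\zeta$ be standard Gaussian. Then $\Ex Y(\xi)\le Cc\,\Ex Y(\zeta)$ for every norm $Y$, where $C$ is absolute \cite[Sec.~8.6]{Ver18}.
\item[(F3)] The noncentral chi-square law $\chi^2_B(\rho)$ increases stochastically with $\rho$. If $y\sim\chi^2_B(\rho)$ and $\xi=(y-B-\rho)/\sqrt{2B}$, then
\[
\log\Ex e^{\theta\xi}\le\frac{\theta^2}{2}\cdot\frac{1+2\rho/B}{1-|\theta|\sqrt{2/B}}\qquad\text{for }|\theta|<\sqrt{B/2}.
\]
If $\rho=0$, $u\to\infty$ and $u=o(\sqrt B)$, then $\Pb(\xi\ge u)=e^{-(1+o(1))u^2/2}$ \cite[Sec.~3.7]{DZ98}.
\end{itemize}

\section{A Convex Grouping Model for HAD}\label{Sec:model}
This section defines the detection problem, and then the two stages of the detector.

\subsection{Detection Framework}
\begin{defi}\textbf{(scene)}
A scene generates $\bm h_v=\bm z_v+\bm e_v+\bm g_v$, where the $\bm g_v$ are independent $N(0,I_b)$ vectors. The background spectra $\bm z_v$ span a subspace $U$ of dimension at most $b/2$ and satisfy
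\begin{equation}\label{inc}
\bm z_v\bm z_v^\top\preceq\nu\Sigma_Z,\qquad \Sigma_Z=\frac1N\sum_{v\in V}\bm z_v\bm z_v^\top .
\end{equation}
The anomalies $\bm e_v$ are orthogonal to $U$, and $S=\{v:\bm e_v\ne0\}$ has at most $s$ pixels. The scene belongs to the class $\mathbb M(\rho)$ if, in addition, $J_1(S)\le\alpha_1$, $J_2(S)\le\alpha_2$, and $\|\bm e_v\|^2\ge\rho$ on $S$. We call $\rho$ the contrast.
\end{defi}

Condition \eqref{inc} is the incoherence condition of \cite{XCS12}, with $\nu$ equal to the rank times the coherence. Any part of a target spectrum that lies in $U$ is counted as background. The anomaly spectra may differ from pixel to pixel.

\begin{defi}\textbf{(minimax ROC curve)}
A detector is a possibly randomized set $\hat S=\hat S(\mH)\subset V$. It has false-alarm rate $q$ if $\Ex|\hat S\setminus S|\le q|V\setminus S|$ throughout $\mathbb M(\rho)$. Its detection probability $P_D(\rho)$ is the infimum of $\Ex|\hat S\cap S|/s$ over the scenes of $\mathbb M(\rho)$ with $|S|=s$. The supremum of $P_D(\rho)$ over detectors with false-alarm rate $q$ is $P_D^*(\rho,q)$.
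\end{defi}

The results are expressed through
\[
L=\log\frac1q,\qquad w=\frac{2s}{\sqrt{\alpha_1\alpha_2}},\qquad \rho_*=\frac{2\sqrt{bL}}{w},\qquad
\kappa=24(\nu+b+\log N),\qquad \delta=\frac{\kappa s}{N}+\sqrt{\frac bN}.
\]
The number $w$ is a mean target width. For separated squares of equal size that use up the budgets, it is their side. We consider the following regime.
\begin{itemize}
\item[(A1)] The false-alarm rate is small and the bands are many: $L\to\infty$ and $L=o(b)$.
\item[(A2)] The targets are extended, numerous and rare: $w\to\infty$, $s/w^2\to\infty$, and $sw\le Nq^{1+c_0}$ for a fixed $c_0>0$.
\item[(A3)] The background can be learned: $\delta\to0$ and $\nu\delta=o(\rho_*)$.
\end{itemize}
For example, these conditions hold for $b\asymp\log^2N$, bounded $\nu$, $s\asymp N^{1/2}$, $q=N^{-1/3}$, and any $w\to\infty$ with $w\le N^{1/10}$.

\subsection{Background Suppression}\label{sec:bg}
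The detector has an energy floor $\rho_0>0$, below which deviations are treated as background. Put $\eta=(\delta+\nu\delta/\rho_0)^{1/4}$. As in data fission \cite{LDWR25}, draw independent $\bm g_v'\sim N(0,I_b)$ and form
\[
\bm h_v'=\frac{\eta\bm h_v+\bm g_v'}{\sqrt{1+\eta^2}},\qquad \bm h_v''=\frac{\bm h_v-\eta\bm g_v'}{\sqrt{1+\eta^2}} .
\]
These two images are independent, and both have unit noise.

On the first image we iterate RX, which is the outlier removal rule of Dunagan and Vempala \cite{DV04}. Let $\hat\Sigma=N^{-1}\sum\bm h_v'\bm h_v'^\top$, with the sum over the retained pixels, initially all of $V$. While a retained pixel has $\bm h_v'^\top\hat\Sigma^{\dagger}\bm h_v'>\kappa$, discard it and update $\hat\Sigma$. At the end, let $P$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalues at most $1+\delta/\eta$, and let $b'=\operatorname{rank}P$. The residual at $v$ is $P\bm h_v''$.

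\subsection{Convex Automatic Anomaly Grouping}
The grouping map lives on cells of $m\times m$ pixels, where $m=1$ means pixel resolution. If $m$ does not divide $n$, we pad the second image with simulated noise. Stack the residuals of cell $v$ in a vector $\mR_v$, and put $y_v=\|\mR_v\|^2$ and $B=m^2b'$. As in \cite{KK22,YDZ26}, let
\[
\varPhi(\E,\varTheta)=\sum_v\Big(\frac{\|\E_v\|^2}{2\varTheta_v}+\frac{\varTheta_v}{2}\Big),\qquad \varTheta\ge0,
\]
where $0/0=0$ and $a/0=\infty$ for $a>0$. For $\eps\in(0,1)$, we solve the convex problem
\begin{equation}\label{model}
\min_{\E,\ \varTheta\ge0}\ \frac1{2\tau}\|\mR-\E\|^2+\varPhi(\E,\varTheta)+\gamma\TV(\varTheta),\qquad
\tau^2=B+m^2\rho_0,\quad \gamma=\frac{(1+\eps)\sqrt{BL}}{4\tau^2}.
\end{equation}
The penalty is that of \cite{KK22} in Lagrangian form. Its calibration and analysis are what is new here. Define
\[
x_v=\frac{y_v-B}{\sqrt{2B}},\qquad t=\frac{m^2\rho_0}{\sqrt{2B}},\qquad \lambda=(1+\eps)\sqrt{L/8}.
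\]
The next lemma is the classical level set property of total variation \cite{CD09}.

\begin{lem}\label{lem:cut}
If $\varTheta$ solves \eqref{model}, then $A=\{v:\varTheta_v>0\}$ maximizes
\begin{equation}\label{cut}
\sum_{v\in A}(x_v-t)-\lambda\Per(A).
\end{equation}
\end{lem}
\begin{IEEEproof}
Minimizing over $\E$ leaves $\sum_vf_v(\varTheta_v)+\gamma\TV(\varTheta)$, where $f_v(\vartheta)=y_v/(2(\vartheta+\tau))+\vartheta/2$ is convex. There is a subgradient $p$ of $\gamma\TV$ at $\varTheta$ with $f_v'(\varTheta_v)+p_v\ge0$, and equality holds on $A$. Homogeneity gives $p(D)\le\gamma\Per(D)$ for all $D$, and $\langle p,\varTheta\rangle=\gamma\TV(\varTheta)$. Since $\TV(\varTheta)=\int_0^\infty\Per(\{\varTheta>u\})\,du$, it follows that $p(A)=\gamma\Per(A)$. The numbers $f_v'(0)+p_v$ are nonpositive on $A$ and nonnegative elsewhere. Hence $A$ minimizes $\sum_{v\in D}f_v'(0)+\gamma\Per(D)$, which is \eqref{cut} multiplied by $-\sqrt{2B}/(2\tau^2)$.
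\end{IEEEproof}

\subsection{Proposed Detector and Its Complexity}
\begin{algo}\label{Alg}
The inputs are $\mH$, $q$, $s$, $\nu$, $\rho_0$, $m$, $\omega$ and $\eps$.
\begin{enumerate}
\item Compute the residuals as in Section \ref{sec:bg}.
\item Let $\hat S$ consist of the pixels of $V$ in the cells where the solution of \eqref{model} has $\varTheta_v>0$.
\item If $|\hat S|>qN/2$, return the empty set. Otherwise return $\hat S$.
\end{enumerate}
\end{algo}

Step 3 enforces the false-alarm rate whenever $s\le N/2$. We will show that it changes the output with vanishing probability. Step 1 takes at most $N+1$ rounds of cost $O(Nb^2+b^3)$. The maximizer of \eqref{cut} is almost surely unique, so Step 2 requires only one minimum cut \cite{GPS89}.

\section{Detection Performance}\label{Sec:perf}

\subsection{The Minimax ROC Curve}
\begin{theorem}\label{Thm:main}
Assume (A1)--(A3), and let $\alpha_1/\alpha_2$ be bounded away from $0$ and $\infty$. Then, uniformly in $\rho>0$,
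\begin{equation}\label{roc}
P_D^*(\rho,q)=\Big(1-\frac{\rho_*}{\rho}\Big)_++o(1)=\Big(1-\frac{\sqrt{\alpha_1\alpha_2\,b\log(1/q)}}{\rho s}\Big)_++o(1).
\end{equation}
Algorithm \ref{Alg} attains \eqref{roc} for all $\rho$ simultaneously, with $\omega=\sqrt{\alpha_2/\alpha_1}$, $m=\lceil w/L\rceil$, $\rho_0=\sqrt{\nu\delta\rho_*}+\rho_*/L$, and $\eps\to0$ sufficiently slowly.
\end{theorem}

\begin{remark}
The constant comes from \eqref{iso}. A fixed set $D$ is significant at level $q$ when its score $x(D)$ exceeds about $\sqrt{2L|D|}$. This is at most $\sqrt{L/8}\,\Per(D)$, with equality for rectangles of the right aspect ratio. So the perimeter penalty charges each shape at least its significance threshold, and charges exactly that threshold to the shapes that hide the most area per unit of boundary. Theorem \ref{Thm:DW} shows that the search over shapes costs only a lower-order term.
\end{remark}

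\subsection{Adaptation at Pixel Resolution}
With $m=1$, the detector uses no boundary budget and no target size. Its guarantee then holds for each target separately.

\begin{theorem}\label{Thm:adapt}
Let $m=1$, fix $\eps$ and $\omega$, and assume (A1), $1\le s\le Nq^{1+c_0}$ and $\rho_0\le\sqrt{bL}$.
\begin{itemize}
\item[(1)] Suppose that $\log(\sqrt{bL}/\rho_0)=o(L^{2/3})$ and $\eta\to0$. Let $\rho_0=o(\rho)$ and $\rho=o(b)$. For every scene and every nonempty $T\subset S$ on which $\|\bm e_v\|^2\ge\rho$,
\[
\frac{\Ex|T\setminus\hat S|}{|T|}\le(1+\eps)^2\,\frac{\sqrt{bL}}{2\rho}\cdot\frac{\Per(T)}{|T|}+o(1).
\]
\item[(2)] There is a constant $C$ with the following property. If $\log(\sqrt{bL}/\rho_0)\ge CL^{2/3}$ and $\mR$ is pure noise in $b$ bands, then the support of the solution $\varTheta$ of \eqref{model} has expected size at least $Ne^{-CL^{2/3}}$ for large $N$. This is far larger than $qN$.
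\end{itemize}
\end{theorem}

\begin{remark}
One pixel-level map thus handles contrasts down to $\exp(-o(L^{2/3}))$ times the pixelwise threshold. The exponent $2/3$ cannot be improved for this calibration, because rough boundaries can collect enough noise to pay for themselves. Cells are needed only for still fainter targets.
\end{remark}

\subsection{The $\ell_0$ Grouping Map}
We now consider the map of \cite{YDZ26} with the background removed exactly, so that $\bm z_v=0$. Their model, with periodic differences as in their algorithm, becomes
\begin{equation}\label{l0}
\min_{\E,\ \varTheta\ge0}\ \frac1{2\tau}\|\mH-\E\|^2+\varPhi(\E,\varTheta)\quad\text{s.t.}\quad\|\nabla_1\varTheta\|_0\le\alpha',\ \ \|\nabla_2\varTheta\|_0\le\alpha'.
\end{equation}
Here $\alpha'$ is an integer, and $\tau=0$ stands for the constraint $\E=\mH$. Divide $V$ into $K^2$ equal square tiles, and place a $w\times w$ target with $\|\bm e_v\|^2=\rho$ in the middle of each. Then $s=K^2w^2$ and $J_1(S)=J_2(S)=\alpha:=2K^2w$. Put $\Lambda=\log(N/\alpha)$.

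\begin{theorem}\label{Thm:l0}
Assume $w\to\infty$, $s=o(N)$ and $\log N=o(b)$. With probability tending to one, the following hold for every global minimizer of \eqref{l0}.
\begin{itemize}
\item[(1)] Let $\rho=o(\sqrt{b\Lambda/w})$, $\alpha'=O(\alpha)$ and $\tau\ge0$. Then the level sets $A_u=\{\varTheta>u\}$ satisfy
\[
\sup_{u\in\R}\left|\frac{|A_u\cap S|}{s}-\frac{|A_u\setminus S|}{N-s}\right|=o(1).
\]
In particular, the area under the ROC curve of $\varTheta$ tends to $1/2$.
\item[(2)] Let $\sqrt{b\Lambda/w}=o(\rho)$, $\rho=o(b)$, $\alpha'=\alpha$ and $\tau=0$. Then $\{\varTheta^2>b+\rho/2\}$ differs from $S$ in $o(s)$ pixels.
\end{itemize}
\end{theorem}

\begin{remark}
Table \ref{tab} compares the thresholds. Its first row holds because the upper $q$-quantile of $\chi^2_b$ is $b+(2+o(1))\sqrt{bL}$, while an anomalous pixel with $\rho=o(b)$ has energy $b+\rho+O_\Pb(\sqrt b)$. Under (A2) we have $\Lambda\ge L$. Hence, when both theorems apply and $\sqrt{bL}/w\ll\rho\ll\sqrt{bL/w}$, Algorithm \ref{Alg} has $P_D\to1$ and the $\ell_0$ map performs at chance. For squared error over edge-sparse signals, by contrast, the $\ell_0$ penalty is rate-optimal \cite{FG18}.
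\end{remark}

\begin{table}[htbp]
\centering
\caption{Contrast at which targets of width $w$ become detectable.}\label{tab}
\begin{tabular}{ll}
\toprule
Detector & Critical contrast\\
\midrule
Pixelwise residual norm & $2\sqrt{bL}$\\
$\ell_0$ grouping map \eqref{l0} & of order $\sqrt{b\Lambda/w}$\\
Convex grouping map \eqref{model} & $2\sqrt{bL}/w$\\
Minimax limit & $2\sqrt{bL}/w$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Discussions}
The results are asymptotic and assume white Gaussian noise of known variance. Condition (A2) keeps $q$ above the fraction of anomalous pixels, and we do not determine the curve below that range. Algorithm \ref{Alg} estimates the background and the groups in sequence, whereas GSAA fits them jointly. Theorem \ref{Thm:l0} covers budgets up to any fixed multiple of the true boundary length. It describes global minimizers of the model. The iterates of the algorithm in \cite{YDZ26} need not be global minimizers, so the theorem does not contradict the experiments reported there.

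\section{Conclusions}\label{Sec:con}
We determined the minimax ROC curve for hyperspectral anomalies whose shapes are restricted only by boundary budgets. Spatial grouping lowers the detectable contrast by exactly the mean target width. Unknown shapes and an unknown low-rank background do not prevent a polynomial-time detector from attaining this limit. The choice of penalty on the latent map is decisive: total variation gives the optimal constant, while counting jumps gives only about the square root of the available gain.

\appendices

\section{Background and Noise Estimates}
\begin{lem}\label{lem:bg}
Suppose $b\to\infty$ and $\eta\to0$. With probability $1-o(1)$, uniformly over scenes, the projector $P$ has the following properties. Its rank is $b'\ge b/2$. Given $P$, the energies $\|P\bm h_v''\|^2$ are independent $\chi^2_{b'}(\rho_v)$ variables, where $\rho_v\le4\eta\rho_0$ off $S$, and $\rho_v\ge(1-o(1))\|\bm e_v\|^2$ whenever $\|\bm e_v\|^2\ge\rho_0$.
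\end{lem}
\begin{IEEEproof}
Let $a^2=\eta^2/(1+\eta^2)$, $\Sigma=I+a^2\Sigma_Z$ and $\Sigma_c=N^{-1}\sum_{v\notin S}\bm h_v'\bm h_v'^\top$. Write the matrix of these clean spectra as $aZ+G$, with $G$ standard Gaussian. By \eqref{inc},
\[
(1-\nu s/N)\Sigma_Z\preceq ZZ^\top/N\preceq\Sigma_Z .
\]
The matrix $F=a\Sigma^{-1/2}Z/\sqrt N$ has $b$ rows and $\|F\|_2\le1$. Standard Gaussian bounds \cite{Ver18} give, with probability $1-o(1)$,
\[
\|FG^\top\|_2\le3\sqrt b,\qquad \|GG^\top/N-I\|_2\le s/N+C\sqrt{b/N},
\]
and every column of $G$ has squared norm at most $2b+6\log N$. On this event, $\|\Sigma^{-1/2}\Sigma_c\Sigma^{-1/2}-I\|_2\le C\delta$. Each clean pixel then satisfies
\[
\bm h_v'^\top\Sigma_c^{-1}\bm h_v'\le2\bm h_v'^\top\Sigma^{-1}\bm h_v'\le4\nu+4(2b+6\log N)\le\kappa .
\]
By induction, $\hat\Sigma\succeq\Sigma_c$ in every round and no clean pixel is discarded. At termination, each retained pixel has $\bm h_v'\bm h_v'^\top\preceq\kappa\hat\Sigma$, so $\hat\Sigma-\Sigma_c\preceq(\kappa s/N)\hat\Sigma$. After enlarging $C$,
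\begin{equation}\label{loew}
(1-C\delta)\Sigma\preceq\hat\Sigma\preceq(1+C\delta)\Sigma .
\end{equation}

Since $\Sigma=I$ on $U^\perp$, at least $b/2$ eigenvalues of $\hat\Sigma$ are at most $1+C\delta\le1+\delta/\eta$. For $\bm e\in U^\perp$, \eqref{loew} gives
\[
(1-C\delta)\|\bm e\|^2+(\delta/\eta)\|(I-P)\bm e\|^2\le\bm e^\top\hat\Sigma\bm e\le(1+C\delta)\|\bm e\|^2,
\]
so $\|P\bm e\|^2\ge(1-2C\eta)\|\bm e\|^2$. On the range of $P$, \eqref{loew} gives $a^2P\Sigma_ZP\preceq(2\delta/\eta)P$. Hence $\|P\bm z_v\|^2\le4\nu\delta/\eta^3\le4\eta\rho_0$ for all $v$. Finally, the second image is independent of $P$, and $\rho_v=\|P(\bm z_v+\bm e_v)\|^2/(1+\eta^2)$.
\end{IEEEproof}

In the next two lemmas, $W\subset\mathbb Z^2$ is finite, the variables $y_v\sim\chi^2_B(\rho_v)$, $v\in W$, are independent, and
\begin{equation}\label{range}
L\to\infty,\qquad L=o(B),\qquad 0<t\le\sqrt L,\qquad\log(L/t)=o(L^{2/3}).
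\end{equation}
Put $\mu_v=\rho_v/\sqrt{2B}$ and $\xi_v=x_v-\mu_v$.

\begin{lem}\label{lem:noise}
Suppose $\max_v\rho_v=o(B)$, and fix $a>0$. There is a random set $X\subset W$ with $\Pb(v\in X)\le e^{-(a^2-o(1))L}$ for all $v$, such that
\[
|\xi(D)|\le a\sqrt{L/8}\,\Per(D)+t|D|/4\qquad\text{for all }D\subset W\setminus X .
\]
\end{lem}
\begin{IEEEproof}
For a square $Q$ of side $M$, define the norm
\[
Y(\xi)=\max_{\emptyset\ne D\subset Q}\frac{|\xi(D)|}{\Per(D)},
\]
with $\xi=0$ outside $W$. By \eqref{iso}, $Y$ is $1/4$-Lipschitz.

\emph{Step 1: Gaussian fields.} Split $D$ into connected components, and write each component as its filled version minus its holes. This expresses $1_D$ as a signed sum of indicators of simply connected sets whose edge boundaries partition that of $D$. So the maximum may be restricted to such sets. Apply Theorem \ref{Thm:DW} for each of the $2M^2$ choices of root and sign. By (F1), maximizing over these choices adds $O(\sqrt{\log M})$ to the mean. Thus, for large $M$,
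\begin{equation}\label{EY}
\Ex Y(\zeta)\asymp(\log M)^{3/4}.
\end{equation}
Take $M=\lceil L/t\rceil$. Then \eqref{range} gives $\Ex Y(\zeta)=o(\sqrt L)$ and $M=e^{o(L)}$.

\emph{Step 2: chi-square fields.} In law, $\xi_v=\xi_v^0+\sqrt{2\rho_v/B}\,\zeta_v$. Here $\xi_v^0=(R_v^2-B)/\sqrt{2B}$, and $R_v$ and $\zeta_v$ are the norm and first coordinate of a standard Gaussian vector in $\R^B$. The coefficients of the second field are $o(1)$. By (F1) and (F2), its $Y$-norm is $o(\sqrt L)$ outside an event of probability $e^{-a^2L}$.

For the first field, condition on $R_v\le R_0:=\sqrt B+\sqrt{2(a^2+1)L}$ for all $v\in Q\cap W$. This event fails with probability at most $M^2e^{-(a^2+1)L}$. The conditioned radii are independent, with density proportional to $e^{-\psi}$ on $(0,R_0]$, where
\[
\psi''(R)=1+(B-1)/R^2\ge2-o(1).
\]
On this interval the map $R_v\mapsto\xi_v^0$ is $(\sqrt2+o(1))$-Lipschitz. By (F1), $Y(\xi^0)$ exceeds its conditional mean by $u$ with conditional probability at most $e^{-(8-o(1))u^2}$. Also by (F1), the conditioned $\xi^0_v$ have bounded sub-Gaussian norms after centering. Their means are at most $2e^{-L/2}$ in absolute value, by Cauchy--Schwarz, and so contribute at most $Me^{-L/2}=o(1)$ to $Y$. By (F2), the conditional mean of $Y(\xi^0)$ is $o(\sqrt L)$. Altogether,
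\[
\Pb\big(Y(\xi)>a\sqrt{L/8}\big)\le e^{-(a^2-o(1))L}.
\]

\emph{Step 3: arbitrary sets.} Let $X$ be the part of $W$ covered by the squares $Q$ of side $M$ with $Y(\xi)>a\sqrt{L/8}$. Each pixel lies in $M^2=e^{o(L)}$ squares, which gives the probability bound. Now let $D\subset W\setminus X$, and tile the plane by squares of side $M$ with a uniformly random offset. Each edge is cut with probability $1/M$, so some offset has $\sum_Q\Per(D\cap Q)\le\Per(D)+C_0|D|/M$. Every square that meets $D$ has $Y(\xi)\le a\sqrt{L/8}$. Summing over the tiles proves the claim, because $\sqrt L/M=o(t)$.
\end{IEEEproof}

\begin{lem}\label{lem:group}
Fix $\eps\in(0,1)$. Let $A\subset W$ maximize \eqref{cut}, and let $T\subset W$ be deterministic.
\begin{itemize}
\item[(1)] If $\mu_v\le t/2$ off $T$, then $\Ex|A|\le e^{o(L)}(|T|+q^{1+2\eps}|W|)$.
\item[(2)] If $t=o(\mu)$ and $\mu=o(\sqrt B)$, then, uniformly in $T$ and in the $\rho_v$,
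\[
\Ex|T\setminus A|\le\frac{1+o(1)}{\mu}\Big((1+\eps)\lambda\Per(T)+\sum_{v\in T}(\mu-\mu_v)_+\Big)+o(|T|).
\]
\end{itemize}
\end{lem}
\begin{IEEEproof}
For disjoint sets $D,F$, let $e(D,F)$ be the total weight of the edges between them, so that $\Per(D\cup F)=\Per(D)+\Per(F)-2e(D,F)$.

(1) Apply Lemma \ref{lem:noise} on $W\setminus T$ with $a=1+\eps$. Put $F=A\cap(T\cup X)$ and $D=A\setminus F$. Comparing $A$ with $F$ in \eqref{cut} gives
\[
\lambda\Per(D)-2\lambda e(D,F)\le\sum_{v\in D}(x_v-t)\le\lambda\Per(D)-t|D|/4 .
\]
Since $e(D,F)\le C_0|F|$, we obtain $|A|\le(1+8C_0\lambda/t)(|T|+|X|)$. Take expectations and use $\lambda/t\le e^{o(L)}$.

(2) By (F3), we can couple the scores on $T$ with independent scores $x_v'\le x_v$ whose means are $\min(\mu_v,\mu)$. Apply Lemma \ref{lem:noise} to these scores with $a=\eps$, and put $D=T\setminus(X\cup A)$. Then
\[
\sum_{v\in D}(x_v-t)\ge(\mu-2t)|D|-\sum_{v\in T}(\mu-\mu_v)_+-\eps\lambda\Per(D).
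\]
Let $p=\Per(D)-e(D,A)$. Comparing $A$ with $A\cup D$ bounds the left side by $\lambda(2p-\Per(D))$. Since $p\le\Per(D)$, this gives
\[
(\mu-2t)|D|\le(1+\eps)\lambda p+\sum_{v\in T}(\mu-\mu_v)_+ .
\]
Every edge counted in $p$ leaves $T\setminus X$, so $p\le\Per(T)+C_0|X|$. Finally, $|T\setminus A|\le|D|+|X|$ and $(1+\lambda/\mu)\Ex|X|\le e^{-(\eps^2-o(1))L}|T|=o(|T|)$.
\end{IEEEproof}

\section{Proof of Theorem \ref{Thm:main}}
Both $P_D^*$ and the detection probability of Algorithm \ref{Alg} are nondecreasing in $\rho$. The claimed limit is a continuous function of $\rho/\rho_*$ that increases from $0$ to $1$. It therefore suffices to treat $\rho=\rho_*/\beta$ for fixed $\beta\in(0,1)$. Note that then $\rho=o(b)$. Fix $\eps\in(0,1)$.

\subsection{Achievability}
By (A3), $\eta\to0$ and $\rho_0=o(\rho)$. Condition on a projector $P$ as in Lemma \ref{lem:bg}, and let $W$ be the set of cells. We have $w/L\le m=o(w)$. Hence $t=m\rho_0/\sqrt{2b'}$ lies between $L^{-3/2}$ and $\sqrt L$, and \eqref{range} holds.

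First let $T$ be the set of cells that meet $S$. Every other cell has $\mu_v\le4\eta t\le t/2$. A cell in $T$ either lies inside $S$ or contains a boundary edge of $S$. Thus $m^2|T|\le s+m^2(\alpha_1+\alpha_2)=O(sw)$. Lemma \ref{lem:group}(1) and (A2) give
\[
\Ex\,m^2|A|\le e^{o(L)}(sw+q^{1+2\eps}N)=o(qN).
\]
By Markov's inequality, Step 3 changes the output with probability $o(1)$.

Next let $f_v$ be the fraction of cell $v$ that lies in $S$. Lemma \ref{lem:bg} gives $\mu_v\ge f_v\mu$ with $\mu=(1-o(1))m\rho/\sqrt{2b}$. This $\mu$ satisfies $t=o(\mu)$ and $\mu=o(\sqrt B)$. For a position $i\in[m]^2$, let $T_i$ be the set of cells whose pixel at position $i$ belongs to $S$. Then $\sum_i|T_i|=s$, and Step 2 misses exactly $\sum_i|T_i\setminus A|$ anomalous pixels. Moreover,
\[
\sum_i\Per(T_i)\le m\Per(S),\qquad \sum_i\sum_{v\in T_i}(1-f_v)=m^2\sum_vf_v(1-f_v)\le4m(\alpha_1+\alpha_2).
\]
For the first bound, each boundary edge of $S$ lies between at most $m$ pairs of pixels at distance $m$ in its direction. For the second, $m^4\sum_vf_v(1-f_v)$ counts pairs in a common cell with the first pixel in $S$ and the second outside. There are fewer than $4m^2$ displacements, and each accounts for at most $m(\alpha_1+\alpha_2)$ pairs.

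Sum Lemma \ref{lem:group}(2) over $i$. Since $\Per(S)\le2\sqrt{\alpha_1\alpha_2}$ and $m(\alpha_1+\alpha_2)=o(s)$,
\[
\Ex|S\setminus\hat S|\le(1+\eps)^2\sqrt{\frac L8}\cdot\frac{\sqrt{2b}}{\rho}\cdot2\sqrt{\alpha_1\alpha_2}+o(s)=\big((1+\eps)^2\beta+o(1)\big)s .
\]
A diagonal argument lets $\eps\to0$ slowly.

\subsection{Converse}
Take $\bm z_v=0$, and put
\[
\ell=(1-\eps)\beta w,\qquad \ell_1=\lfloor\ell\omega\rfloor,\qquad\ell_2=\lfloor\ell/\omega\rfloor,\qquad k=\Big\lfloor\frac{(1-\eps)s}{w\ell}\Big\rfloor .
\]
By (A2), all four numbers tend to infinity, and $k\ell_1\ell_2=((1-\eps)^2\beta-o(1))s$. Pack the right half of $V$ with disjoint rectangles of $\ell_1$ rows and $\ell_2$ columns, called slots. They cover $(1/2-o(1))N$ pixels. Any union of at most $k$ slots has $J_u\le(1-\eps)\alpha_u$.

In the left half, fix a set $S_0$ of $s-k\ell_1\ell_2$ pixels by filling a square of side $\lceil\sqrt s\rceil$ row by row. Then $J_u(S_0)\le2\lceil\sqrt s\rceil=o(\alpha_u)$. For a family $I$ of at most $k$ slots, let $\Pb_I$ be the law of the image when $S$ is the union of $S_0$ and these slots, and the entries of $\bm e_v$, $v\in S$, are independent uniform signs times $a=\sqrt{\rho/b}$. This is a mixture of scenes in $\mathbb M(\rho)$, and $|S|=s$ when $|I|=k$.

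For $|I|=k-1$ and a slot $j\notin I$, the log-likelihood ratio $\log(d\Pb_{I\cup\{j\}}/d\Pb_I)$ is the sum of $\log\cosh(ah)-a^2/2$ over the $b\ell_1\ell_2$ entries $h$ in slot $j$. Under $\Pb_{I\cup\{j\}}$ these entries are independent, with $\Ex h^2=1+a^2$ and $\Ex h^4=3+O(a^2)$. Since $\log\cosh u=u^2/2-u^4/12+O(u^6)$, each term has mean $a^4/4+O(a^6)$ and variance $O(a^4)$. The sum therefore has variance $O(L)$ and mean
\[
(1+o(1))\frac{\ell^2\rho^2}{4b}=\big((1-\eps)^2+o(1)\big)L .
\]
By Chebyshev's inequality, it exceeds $(1-\eps)L$ with probability $o(1)$.

Take any detector with false-alarm rate $q$, and let $\varphi_j\in[0,1]$ be the fraction of slot $j$ that it flags. The change of measure in Stein's lemma \cite{DZ98} gives
\begin{equation}\label{com}
\Ex_{I\cup\{j\}}\varphi_j\le o(1)+q^{-(1-\eps)}\,\Ex_I\varphi_j .
\end{equation}
The slots outside $I$ cover at least $N/3$ pixels and are clean under $\Pb_I$. So the average of $\Ex_I\varphi_j$ over $j\notin I$ is at most $3q$. Average \eqref{com} over uniform $I$ and uniform $j\notin I$. Then $I\cup\{j\}$ is a uniform family of $k$ slots, and $j$ is a uniform member of it. Under this prior, the detector flags an expected fraction at most $3q^\eps+o(1)=o(1)$ of the occupied slots. Hence $P_D^*\le1-(1-\eps)^2\beta+o(1)$. Since $\eps$ is arbitrary, the theorem follows. \hfill$\blacksquare$

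\section{Proof of Theorem \ref{Thm:adapt}}
(1) Condition on $P$ as in Lemma \ref{lem:bg}. The hypotheses imply \eqref{range} for $t=\rho_0/\sqrt{2b'}$. Lemma \ref{lem:group}(1), applied to $S$, gives $\Ex|A|=o(qN)$, so Step 3 changes the output with probability $o(1)$. Apply Lemma \ref{lem:group}(2) to $T$ with $\mu=(1-o(1))\rho/\sqrt{2b}$, chosen so that $\mu_v\ge\mu$ on $T$. This gives the claim with an extra factor $1+o(1)$ on the main term. The factor can be absorbed, because the claim is trivial when the main term exceeds one.

(2) Let $Q\subset V$ be a square of side $M=\lceil\exp(C_1L^{2/3})\rceil$, and let $Y$ be as in Lemma \ref{lem:noise}. Note that $M=o(n)$, since $L\le\log N$. If $\xi'$ is an independent copy of $\xi$, then $\xi_v-\xi_v'$ has the law of $\sqrt{2/b}\,\|\bm g_v\|\zeta_v$ with $\zeta_v$ independent of $\bm g_v$. Jensen's inequality gives
\[
2\Ex Y(\xi)\ge\Ex Y(\xi-\xi')\ge\Ex Y(\zeta).
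\]
By the Gaussian Poincar\'e inequality and \eqref{iso}, the variance of $Y(\xi)$ is at most $\Ex\max_{v\in Q}\|\bm g_v\|^2/(8b)=O(1)$. By \eqref{EY}, for a large constant $C_1$ we have $Y(\xi)\ge8\lambda$ with probability $1-o(1)$. By (F3), \eqref{iso} and a union bound over $M^4$ rectangles, with probability $1-o(1)$ every rectangle $R\subset Q$ has $|\xi(R)|\le\lambda\Per(R)$.

On these events, take a connected set $D$ attaining $Y(\xi)$. Its bounding rectangle $R$ has $\Per(R)\le\Per(D)$. If $\xi(D)<0$, then $\xi(R\setminus D)\ge7\lambda\Per(D)$ and $\Per(R\setminus D)\le2\Per(D)$. In either case, some nonempty $D'\subset Q$ has $\xi(D')\ge3\lambda\Per(D')$. With $C=3C_1$, the hypothesis on $\rho_0$ gives $t|D'|\le tM\Per(D')/4\le\lambda\Per(D')$. If $A$ were disjoint from $D'$, adding $D'$ would increase \eqref{cut}. So $A$ meets $Q$ with probability $1-o(1)$. Summing over $\lfloor n/M\rfloor^2$ disjoint squares completes the proof. \hfill$\blacksquare$

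\section{Proof of Theorem \ref{Thm:l0}}
Here $y_v=\|\bm h_v\|^2$, $x_v=(y_v-b)/\sqrt{2b}$, $\mu=\rho/\sqrt{2b}$ and $\xi=x-\mu1_S$. In both parts, $\rho=o(b)$ and $\alpha,\Lambda\to\infty$. The \emph{jump graph} $\Gamma$ of a map on the torus consists of the unit segments that separate adjacent pixels with different values. Let $j(\Gamma)$ be its number of connected components. The \emph{regions} of $\Gamma$ are the connected sets of pixels that it delimits, and $\Pi_\Gamma$ is the orthogonal projection onto maps that are constant on each region.

\begin{lem}\label{lem:proj}
Fix $C_1$. With probability $1-o(1)$, we have $\max_v|y_v/b-1|=o(1)$, and
\[
\|\Pi_\Gamma\xi\|^2\le2j(\Gamma)\Lambda+o(\alpha\Lambda)
\]
uniformly over jump graphs with at most $C_1\alpha$ segments.
\end{lem}
\begin{IEEEproof}
Let $u_0=3\sqrt{\log N}=o(\sqrt b)$. By (F3), the event $\mathcal G=\{\max_v|\xi_v|\le u_0\}$ has probability $1-o(1)$, and it implies the first claim. For all real $\theta$,
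\[
\Ex\big[e^{\theta\xi_v};\,|\xi_v|\le u_0\big]\le e^{(1+o(1))\theta^2/2}.
\]
This follows from (F3) if $|\theta|\le2u_0$, and from $|\theta|u_0\le\theta^2/2$ otherwise. Hence $\Pb(\langle f,\xi\rangle>u,\ \mathcal G)\le e^{-(1-o(1))u^2/2}$ for every unit vector $f$ and every $u>0$.

A graph with $j$ components is determined by one root in each component and by the segments present at each vertex, listed in search order. So there are at most $\binom Nj16^{2C_1\alpha}\le e^{j\Lambda+O(\alpha)}$ such graphs, where we used $j\log(e\alpha/j)\le\alpha$. Each has at most $C_1\alpha+1$ regions. The unit sphere in the range of $\Pi_\Gamma$ therefore has an $\eps$-net of size at most $(3/\eps)^{C_1\alpha+1}$. A union bound gives, with probability $1-o(1)$,
\[
(1-\eps)^2\|\Pi_\Gamma\xi\|^2\le(2+o(1))j(\Gamma)\Lambda+O_\eps(\alpha).
\]
Let $\eps\to0$ slowly.
\end{IEEEproof}

Eliminating $\E$ from \eqref{l0}, the map $\sigma=\varTheta+\tau$ minimizes $F(\sigma)=\sum_v(y_v/\sigma_v+\sigma_v)$ subject to $\sigma\ge\tau$ and the budgets. Changing its value on a region $D$ creates no new jump. Thus $\sigma=\max(\tau,\sqrt{\bar y_D})$ on $D$, where $\bar y_D=y(D)/|D|$.

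\subsection{Proof of Part (1)}
The hypothesis says that $\mu^2w=o(\Lambda)$. By passing to subsequences, we may assume either $\tau^2\ge b+c\sqrt{b\Lambda}$ for a fixed $c>0$, or $(\tau^2-b)_+=o(\sqrt{b\Lambda})$.

In the first case, a pixel with $\varTheta_v>0$ lies in a connected set $D$ with $\bar y_D>\tau^2$, and hence $\xi(D)\ge c\sqrt\Lambda|D|/2$. At most $(4e)^i$ connected sets of size $i$ contain $v$. By (F3) with $\theta=1$, such a set exists with probability at most $\sum_{i\ge1}(4e)^ie^{i(1-c\sqrt\Lambda/2)}=o(1)$. By Markov's inequality, both rates in the theorem are $o(1)$ for all $u\ge0$, with probability tending to one. Both equal one for $u<0$. We now treat the second case.

\emph{Step 1: the jump graph has many components.} Let $\sigma_0=\max(\tau,\sqrt b)$, and let $\Gamma$ be the jump graph of a minimizer $\sigma$. A region $D$ contributes at most $|D|(\sqrt{\bar y_D}-\sigma_0)^2/\sigma_0$ to $F(\sigma_0)-F(\sigma)$. It contributes nothing if $\sigma_0=\tau\ge\sqrt{\bar y_D}$. In all cases, its contribution is at most
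\[
|D|\frac{(\sqrt{\bar y_D}-\sqrt b)^2}{\sqrt b}=(1+o(1))\frac{x(D)^2}{2\sqrt b\,|D|}.
\]
Since $\|\mu1_S\|^2=\mu^2w\alpha/2=o(\alpha\Lambda)$, Lemma \ref{lem:proj} gives
\begin{equation}\label{up}
\sqrt b\,\big(F(\sigma_0)-F(\sigma)\big)\le\big(\tfrac12+o(1)\big)\|\Pi_\Gamma x\|^2\le j(\Gamma)\Lambda+o(\alpha\Lambda).
\end{equation}

Let $k=\lfloor\alpha'/2\rfloor$. For fixed $\eps$, the number of clean pixels with $x_v\ge(1-\eps)\sqrt{2\Lambda}$ is binomial, with mean at least $\alpha e^{\eps\Lambda}/2$ by (F3). So with probability $1-o(1)$ there are $k$ pixels with $x_v\ge(1-o(1))\sqrt{2\Lambda}$. The map $\sigma'$ that equals $\sqrt{y_v}$ at these pixels and $\sigma_0$ elsewhere is feasible, and
\[
\sqrt b\,\big(F(\sigma_0)-F(\sigma')\big)\ge(1-o(1))k\Lambda .
\]
Since $F(\sigma)\le F(\sigma')$, comparison with \eqref{up} gives $j(\Gamma)\ge k-o(\alpha)$.

\emph{Step 2: almost all of the budget surrounds single pixels.} A jump graph has no vertex of degree one. Each component therefore has at least four segments, with equality only for the boundary of one pixel. As $\Gamma$ has at most $4k+2$ segments, the total excess over four is $o(\alpha)$. A component with at least five segments has length at most five times its excess. So these components have total length $o(\alpha)$.

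If the boundary of a pixel is a component of $\Gamma$, its eight neighbors share one value. Reset every such pixel to that value. The resulting map $\varTheta'$ has $o(\alpha)=o(K^2w)$ jumps, and it differs from $\varTheta$ in at most $k=o(s)$ pixels.

\emph{Step 3: the remaining jumps cannot outline the targets.} All but $o(K^2)$ tiles contain $o(w)$ jumps of $\varTheta'$. Consider such a tile, with $p$ jumps. At most $p$ of its rows and $p$ of its columns are nonconstant. Every constant row meets every constant column, so they all have the same value. Thus $\varTheta'$ takes this value on the whole tile except for at most $p^2=o(w^2)$ pixels. For every $u$, both rates in the theorem are therefore within $o(1)$ of the fraction of these tiles whose value exceeds $u$. \hfill$\blacksquare$

\subsection{Proof of Part (2)}
The map $\varTheta^*=\sqrt{b+\rho1_S}$ is feasible, and $y=(\varTheta^*)^2+\sqrt{2b}\,\xi$. The inequality $F(\varTheta)\le F(\varTheta^*)$ rearranges to
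\[
\sum_v\frac{(\varTheta_v-\varTheta_v^*)^2}{\varTheta_v}\le\sqrt{2b}\,\langle\xi,f\rangle,\qquad f=\frac1{\varTheta^*}-\frac1{\varTheta}.
\]
On the event of Lemma \ref{lem:proj}, both maps are uniformly $(1+o(1))\sqrt b$, so $\|f\|=(1+o(1))\|\varTheta-\varTheta^*\|/b$. The map $f$ has at most $4\alpha$ jumps, so $\langle\xi,f\rangle\le O(\sqrt{\alpha\Lambda})\|f\|$. It follows that $\|\varTheta-\varTheta^*\|^2=O(\alpha\Lambda)$. A misclassified pixel has $|\varTheta_v-\varTheta_v^*|\ge\rho/(5\sqrt b)$. The number of such pixels is therefore $O(b\alpha\Lambda/\rho^2)=O(sb\Lambda/(w\rho^2))=o(s)$. \hfill$\blacksquare$

\end{document}
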